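\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cW}{\mathcal W}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Exec}{\mathrm{Exec}}
\newcommand{\BV}{\widehat{\mathrm{BV}}}
\newcommand{\eeq}{\epsilon_{\mathrm{eq}}}

\title{Sharp Exploitability Bounds for Online Robust Zero-Sum\\
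Markov Games with Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a robust equilibrium online requires estimating a worst-case Bellman
operator from nominal transitions. For zero-sum games with general function
approximation, Zhou and Wei bounded a signed value regret, conditionally on two
error budgets that they left unverified. We remove this condition and also bound
exploitability. The main step is to fit the dual variable separately on the
positive and negative parts of each test function. This keeps the squared robust
residual on past data logarithmic, without any curvature of the dual objective.
For a value class $\cF$ closed under minimax and response backups and a realizable
dual class $\cG$, cumulative exploitability over $K$ episodes is
$\widetilde O(\kappa B\sqrt{DK\log(|\cF||\cG|)})$. Here $D$ is a Bellman--Eluder
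dimension, $B$ bounds the dual loss, and $\kappa$ measures occupancy shift. At
constant horizon, a lower bound matches this rate jointly in $\kappa$, $D$, $K$
and $\log|\cG|$. Linear games need neither robust closure, a dual function class,
nor feature coverage. For total-variation balls of radius $\sigma$ with a fail
state, we give a polynomial-time algorithm with cumulative exploitability
$\widetilde O(d\min\{H,1/\sigma\}^2\sqrt K)$ in dimension $d$ and horizon $H$.
\end{abstract}

\section{Introduction}

In robust reinforcement learning, a policy is trained on one transition kernel
and judged on the worst kernel in a surrounding ambiguity set
\cite{iyengar,nilim}. In a zero-sum Markov game it must also withstand an
opponent. An online learner therefore has to certify its policies against two
kinds of deviation, while observing only nominal trajectories.

Zhou and Wei \cite{zw} developed a framework for this problem with function
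approximation and identified three obstacles. First, their main theorem assumes
optimism, a logarithmic residual budget and an operator-learning budget. With one
update per episode, their validation thresholds grow at least like $\sqrt k$, and
they leave this case open. Second, their regret is a signed difference of values.
It can be small because the minimizer plays badly, so it does not certify an
equilibrium. Third, their linear theorem assumes an affine formula for the robust
backup, a regression model for the dual fit, and linear growth of the feature
covariance. When that growth comes only from response branches, the rate is
$K^{2/3}$.

This paper addresses all three obstacles. The usual approach fits one dual
function by empirical risk minimization and then treats it as correct. We use
instead the fact that every dual function \emph{underestimates} the robust backup.
A dual fit with nonnegative weights therefore estimates the weighted sum of the
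backup, with an error proportional to the size of the weights. Two such fits
estimate any signed weighted sum, which is all that least squares needs.

Our contributions are as follows.
\begin{itemize}
\item We prove an unconditional $\sqrt K$ bound on exploitability with general
function approximation and one update per episode (Theorem~\ref{thm:main}). There
is no burn-in and no exploration cost linear in $K$. For the signed regret, the
structural assumptions of \cite{zw} already suffice (Theorem~\ref{thm:onesided}).
The method extends to general-sum games with player-specific ambiguity
(Corollary~\ref{cor:general}).
\item We treat linear games with $(s,a,b)$-rectangular ambiguity, where robust
backups are generally nonlinear (Theorem~\ref{thm:linear}). For total variation
(TV) with a fail state, the rate is $\widetilde O(dH_\sigma^2\sqrt K)$, where
$H_\sigma=\min\{H,1/\sigma\}$. To our knowledge, this is the first $\sqrt K$
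guarantee for this model without a closure or coverage assumption, even with a
single player.
\item We prove a matching lower bound at constant horizon
(Theorem~\ref{thm:lower}). It shows that the dual complexity multiplies the
exploration complexity, and that robust Bellman closure and small dimension alone
do not make a problem learnable.
\end{itemize}

\subsection{Related Work}

\paragraph{Robust RL and robust MDPs.}
Panaganti et al.\ \cite{panaganti} introduced functional dual fitting for offline
data, and Ghosh et al.\ \cite{ghosh1} took it online. Lu et al.\ \cite{lu} showed
that online learning can be impossible under support shift. They also showed that
a vanishing minimal value, which a fail state provides, removes this difficulty
for TV balls and acts like discounting. Lemma~\ref{lem:tv} is a form of their
observation. He et al.\ \cite{he} proved tabular upper and lower bounds in terms
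of a visitation ratio, of which our $\kappa$ is an $L_2$ variant. The linear
theory of \cite{liu} uses $d$-rectangular sets, a different ambiguity model chosen
to keep the backup linear.

\paragraph{Function approximation in Markov games.}
With a single dual function, our validation score is the excess squared loss of
GOLF \cite{golf}. Our planning step is the exploiter method of Jin et al.\
\cite{exploiter}; see also \cite{huang}. The linear algorithm builds on
least-squares value iteration \cite{lsvi,xie}, and separates exploration from
evaluation policies as in Loftin et al.\ \cite{loftin}. Random approximations of
the elliptical bonus appear in \cite{ash}, and random projections are combined with
dominated transitions in \cite{amortila}. We use a projection to reduce the entropy
of the value class. For non-robust linear games, Li et al.\ \cite{li} obtain
$\widetilde O(d\sqrt{H^3K}+d^6H^5)$.

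\paragraph{Robust Markov games and robust MARL.}
Farhat et al.\ \cite{farhat} treat tabular games. Zheng and Lin \cite{zheng} treat
$d$-rectangular linear games under an additional feature condition. Gai and Shi
\cite{gai} use a generative model or trajectories from perturbed kernels. Apart
from \cite{zw}, the closest work is that of Ghosh et al.\ \cite{ghosh2} on
general-sum games. They plug in one dual fit per candidate, and bound the regret
through a decoupling coefficient $d_{\rm M}$. This coefficient differs from our
$D$, so the general bounds are not ordered term by term. Ours is linear rather
than quadratic in $B$, depends only logarithmically on $H$ for TV balls of fixed
radius with a fail state, and has a matching lower bound. Their linear
specialization assumes a condition ensuring robust closure, together with feature
coverage. Theorem~\ref{thm:linear} needs neither. Table~\ref{tab:compare}
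summarizes the comparison.

\begin{table}[t]
\centering\footnotesize
\caption{Leading terms without approximation error, up to logarithms. Here
$\iota$ is of order $\log(|\cF||\cG|)$ and $p$ is the probability of a response
branch. The last three rows concern linear games with TV ambiguity and a fail
state.}
\label{tab:compare}
\begin{tabular}{@{}llll@{}}
\toprule
Work & Criterion & Main requirements & Rate\\
\midrule
\cite[Thm.~1]{zw} & signed regret & closure, dual class, transfer, assumed budgets
 & $HB\sqrt{DK}+pHK$\\
\cite{ghosh2} & equilibrium gap & closure, dual class, finite $d_{\rm M}$
 & $d_{\rm M}\sqrt K+HB^2\sqrt{K\iota}$\\
Theorem~\ref{thm:main} & exploitability & response closure, dual class, finite $\kappa$
 & $\kappa B\sqrt{DK\iota}$\\
\midrule
\cite[Thm.~3]{zw} & signed regret & affine backup, ridge dual model, excitation
 & $\sqrt K$ or $K^{2/3}$ in $K$\\
\cite{zheng} & equilibrium gap & $d$-rectangularity, feature condition
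 & $dHH_\sigma\sqrt K$\\
Theorem~\ref{thm:linear} & exploitability & no further requirement
 & $dH_\sigma^2\sqrt K$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

The game has measurable state spaces $\cS_1=\{s_1\},\cS_2,\dots,\cS_{H+1}$ and
finite action sets $\cA$ and $\cB$. Player~1 maximizes and player~2 minimizes.
Write $x=(s,a,b)\in\cX_h=\cS_h\times\cA\times\cB$. The reward $r_h(x)\in[0,1]$ is
deterministic and is observed when $x$ is visited. The unknown nominal law
$P_h^0(\cdot\mid x)$ belongs to an ambiguity set
$\cU_h(x)\subseteq\Delta(\cS_{h+1})$, typically a divergence ball of radius
$\sigma$ around it. We write $PV=\int V\,dP$ and $w_\pm=\max\{\pm w,0\}$.

We allow a known, possibly empty, set of \emph{fail states} that does not contain
$s_1$. At a fail state the reward is zero and the nominal kernel leads only to fail
states.

\subsection{Robust Value Functions and Bellman Operator}

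The robust backup is
\[
(\cT_hV)(x)=r_h(x)+\inf_{P\in\cU_h(x)}PV .
\]
Let $\cV_h$ and $\cQ_h$ be the measurable functions on $\cS_h$ and $\cX_h$ that
take values in $[0,L_h]$ and vanish at fail states. The known bounds
$L=L_1\ge\dots\ge L_{H+1}=0$ satisfy $L\ge1$ and $\cT_h\cV_{h+1}\subseteq\cQ_h$.
The choice $L_h=H-h+1$ always works. As in \cite{zw}, we assume that the infimum is
attained measurably, and we fix a minimizing kernel $P_h^V$ for each
$V\in\cV_{h+1}$.

For Markov policies $\pi,\nu$, let $f(s,\pi,\nu)$ be the mean of $f(s,a,b)$ under
their decision rules at $s$. The robust value is defined by
$V^{\pi,\nu}_{H+1}=0$ and
$V_h^{\pi,\nu}(s)=(\cT_hV_{h+1}^{\pi,\nu})(s,\pi,\nu)$. We use three
\emph{continuation rules} from $\cQ_h$ to $\cV_h$:
\[
\val f(s)=\max_{\pi}\min_{\nu}f(s,\pi,\nu),\qquad
\val^{\pi}f(s)=\min_bf(s,\pi,b),\qquad
\val_{\nu}f(s)=\max_af(s,a,\nu).
\]
These rules and $\cT_h$ are monotone and $1$-Lipschitz in the sup norm. By backward
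induction, the recursion $V_h=\mathsf c\,\cT_hV_{h+1}$ with these three rules
$\mathsf c$ gives, respectively, the minimax value $V_h^\star$, the value
$V_h^{\pi,\dagger}=\min_\nu V_h^{\pi,\nu}$, and the value
$V_h^{\dagger,\nu}=\max_\pi V_h^{\pi,\nu}$. We identify a stage-one value function
with its value at $s_1$.

\subsection{Online Objective and Occupancies}

Fix $K\ge2$ and $\delta\in(0,1)$. As in \cite{zw}, in episode $k$ the learner
announces a pair $(\pi^k,\nu^k)$ and executes a possibly different pair
$(\tilde\pi^k,\tilde\nu^k)$ under $P^0$. We consider
\begin{gather*}
\Reg(K)=\sum_{k=1}^K\bigl(V_1^\star-V_1^{\pi^k,\nu^k}\bigr),\qquad
\Gap(K)=\sum_{k=1}^K\bigl(V_1^{\dagger,\nu^k}-V_1^{\pi^k,\dagger}\bigr),\\
\Exec(K)=\sum_{k=1}^K\bigl|V_1^\star-V_1^{\tilde\pi^k,\tilde\nu^k}\bigr| .
\end{gather*}
The first is the criterion of \cite{zw}, and the second is cumulative
exploitability. Both $V_1^\star$ and $V_1^{\pi^k,\nu^k}$ lie in
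$[V_1^{\pi^k,\dagger},V_1^{\dagger,\nu^k}]$, so $|\Reg(K)|\le\Gap(K)$. The third
charges the learner for the policies that collect the data. With one player it is
the usual online regret.

Let $\eta_h^{\pi,\nu}$ be the nominal law of $x_h$ under $(\pi,\nu)$, and put
$\|\psi\|_\eta=(\E_\eta\psi^2)^{1/2}$. A \emph{worst-case occupancy} $\mu_h$ of
$(\pi,\nu)$ is the law of $x_h$ under kernels $P_t^{V_{t+1}}$, for some functions
$V_{t+1}\in\cV_{t+1}$. Let $\kappa_h$ be the least constant such that
\begin{equation}\label{eq:kappa}
\E_{\mu_h}|\psi|\le\kappa_h\|\psi\|_{\eta_h^{\pi,\nu}}
\end{equation}
for all pairs, all their worst-case occupancies, and all bounded $\psi$ that vanish
at fail states. Put $\kappa=\sum_{h=1}^H\kappa_h$, and note that $\kappa_1=1$. If
$\mu_h\le C\eta_h^{\pi,\nu}$ always holds off the fail states, then
$\kappa\le H\sqrt C$.

By the \emph{TV fail-state model} we mean TV balls of radius $\sigma\in(0,1)$, with
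a fail state in every layer $h\ge2$. In this model one may take $L=H_\sigma$, and
$\kappa\le2H_\sigma$ holds automatically (Lemma~\ref{lem:tv}).

\subsection{Function Classes and Residual Complexity}

Let $\cF=\prod_h\cF_h$, where $\cF_h\subseteq\cQ_h$ and $|\cF_h|\le N_F$. For each
$f\in\cF_h$, fix decision rules $\pi^f,\nu^f$ that approximately solve the matrix
games $f(s,\cdot,\cdot)$. For $f\in\cF$ we apply them stagewise. We use one of two
sets of continuation values, always with $\cW_{H+1}=\{0\}$:
\begin{align*}
\text{minimax version:}\quad&\cW_h=\{\val f:f\in\cF_h\},\\
\text{response version:}\quad&\cW_h=\{\val f,\ \val^{\pi^f}u,\ \val_{\nu^f}u:
f,u\in\cF_h\}.
\end{align*}
In both cases $|\cW_h|\le3N_F^2$. The residual class is
$\mathcal R_h=\{f-\cT_hV:f\in\cF_h,\ V\in\cW_{h+1}\}$.

Call a sequence $\eta^1,\dots,\eta^n$ of stage-$h$ nominal occupancies
\emph{independent} if for every $i$ some $\psi\in\mathcal R_h$ satisfies
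\begin{equation}\label{eq:indep}
\|\psi\|_{\eta^i}^2>\frac1K+\sum_{j<i}\|\psi\|_{\eta^j}^2 .
\end{equation}
Let $D\ge1$ bound the length of independent sequences at all stages. This is the
square-loss robust Bellman--Eluder dimension of \cite{zw}, evaluated on nominal
occupancies. It is $\widetilde O(d)$ for bounded $d$-dimensional linear residual
classes \cite[Appendix~C]{zw}.

\section{Method}

\subsection{Sign-Split Dual Fitting}

A \emph{dual label} is a known function $y(\theta,V,s')$, with $\theta$ in a
parameter set $\Theta$, that satisfies weak duality:
\begin{equation}\label{eq:weak}
\E_{s'\sim P_h^0(\cdot\mid x)}\,y(\theta,V,s')\le\inf_{P\in\cU_h(x)}PV
\qquad(\theta\in\Theta,\ V\in\cV_{h+1},\ x\in\cX_h).
\end{equation}
For a $\phi$-divergence ball one takes $\theta=(\alpha,t)$ with $\alpha>0$, and
$y=t-\alpha\sigma-\alpha\phi^\star((t-V(s'))/\alpha)$. This is the negative of the
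dual loss in \cite{zw}. In the TV fail-state model one takes
$y=\min\{V(s'),t\}-\sigma t$ with $t\in[0,L]$.

Let $\cG_h$ be a set of at most $N_G$ maps $g:\cX_h\to\Theta$, and put
\[
(\cT_h^gV)(x)=r_h(x)+\E_{s'\sim P_h^0(\cdot\mid x)}\,y(g(x),V,s').
\]
Fix a stage $h$ and an episode $k$, and let $(x_j,r_j,s_j')_{j<k}$ be the past
transitions at that stage. For a weight function $w\ge0$, define
\[
\widehat\Psi(w;V)=\max_{g\in\cG_h}\sum_{j<k}w(x_j)\bigl[r_j+y(g(x_j),V,s_j')\bigr].
\]
The validation score of $f\in\cF_h$ against a continuation $V$ is
\begin{equation}\label{eq:score}
\BV_{h,k}(f;V)=\max_{f'\in\cF_h}\Bigl\{\sum_{j<k}\bigl(f(x_j)^2-f'(x_j)^2\bigr)
-2\widehat\Psi\bigl((f-f')_+;V\bigr)+2\widehat\Psi\bigl((f-f')_-;V\bigr)\Bigr\}.
\end{equation}
The two fits may select different dual functions. The score is computed from
samples alone.

\subsection{Confidence Sets and Optimistic Planning}

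Let $\epsilon\ge0$ be a known bound on the approximation errors in
Assumptions~\ref{as:closure} and~\ref{as:dual} below. Set
\[
\iota=\log(12HN_F^4N_G/\delta),\qquad \beta=64B^2\iota+18K\epsilon^2 .
\]
For a continuation rule $\mathsf c$, with the convention $\mathsf cf_{H+1}=0$,
define
\[
\mathfrak F_k(\mathsf c)=\{f\in\cF:\ \BV_{h,k}(f_h;\mathsf cf_{h+1})\le\beta
\text{ for all }h\}.
\]
An \emph{upper} element of $\mathfrak F_k(\mathsf c)$ maximizes
$\mathsf cf_1(s_1)$, and a \emph{lower} element minimizes it. If the set is empty,
any element of $\cF$ is used.

\subsection{Policy Extraction and Data Collection}

\paragraph{Algorithm 1.} Fix $p\in(0,1]$. In episode $k$:
\begin{enumerate}
\item Take an upper element $\bar f$ and a lower element $\underline f$ of
$\mathfrak F_k(\val)$. Announce $\pi^k=\pi^{\bar f}$ and
$\nu^k=\nu^{\underline f}$.
\item Take a lower element $\underline u$ of $\mathfrak F_k(\val^{\pi^k})$. Let
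$\hat\nu^k$ play a minimizer of $b\mapsto\underline u_h(s,\pi^k,b)$.
\item Take an upper element $\bar u$ of $\mathfrak F_k(\val_{\nu^k})$. Let
$\hat\pi^k$ play a maximizer of $a\mapsto\bar u_h(s,a,\nu^k)$.
\item Execute $(\pi^k,\hat\nu^k)$, $(\hat\pi^k,\nu^k)$ or $(\pi^k,\nu^k)$, with
probabilities $p/2$, $p/2$ and $1-p$.
\end{enumerate}

\subsection{Implementation for Linear Games}\label{sec:linalg}

Suppose that rewards and nominal transitions are linear in known features
$\varphi(x)\in\R^d$, and that the label has the form $y(\theta,V(s'))$ with
$\theta\in[0,1]^2$. For each $\theta$ the dual objective is linear in $\varphi(x)$.
The robust backup is therefore a maximum of infinitely many linear functions. We
estimate these functions on a dyadic grid, and clip each estimate to stay near its
parent. The clipping makes the resulting class amenable to chaining.

Let $J=\lceil\log_2K\rceil$ and $\Theta_m=\{0,2^{-m},\dots,1-2^{-m}\}^2$ for
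$0\le m\le J$. For $\theta\in\Theta_m\setminus\Theta_{m-1}$, its \emph{parent}
$\theta^-$ is obtained by rounding down to $\Theta_{m-1}$. Given vectors
$\mathbf w=(w_\theta)_{\theta\in\Theta_J}$, define $q_0=\varphi^\top w_0$ and
\begin{equation}\label{eq:tree}
q_\theta=\operatorname{median}\bigl\{q_{\theta^-}-B2^{-m},\ \varphi^\top w_\theta,\
q_{\theta^-}+B2^{-m}\bigr\},\qquad
A_m(\mathbf w)=\max_{\theta\in\Theta_m}q_\theta .
\end{equation}
All of these are functions of $x$. Set
\[
M=\Bigl\lceil24\log\frac{12d|\cA||\cB|HK^3}{\delta}\Bigr\rceil,\qquad
\lambda=\log\frac{24HK^3Md^2}{\delta},\qquad
\gamma=4(J+1)\ell B\sqrt{Md\lambda},
\]
where $B$ and $\ell$ are the constants of Assumption~\ref{as:linear}.

\paragraph{Algorithm 2.} In episode $k$, draw a fresh $M\times d$ matrix $R$ with
independent uniform $\pm M^{-1/2}$ entries. Put $V^\pm_{H+1}=0$. For
$h=H,\dots,1$ and both signs, use the stage-$h$ data to compute
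\begin{gather*}
\Lambda=I+\sum_{j<k}\varphi(x_j)\varphi(x_j)^\top,\qquad
\hat w^\pm_\theta=\Lambda^{-1}\sum_{j<k}\varphi(x_j)
\bigl[r_j+y(\theta,V^\pm_{h+1}(s_j'))\bigr]\quad(\theta\in\Theta_J),\\
S=2\gamma R\Lambda^{-1/2},\qquad
Q_h^\pm=\operatorname{clip}_h\bigl(A_J(\hat{\mathbf w}^\pm)\pm\|S\varphi\|_2\bigr),
\qquad V_h^\pm=\val Q_h^\pm .
\end{gather*}
Here $\operatorname{clip}_h$ truncates to $[0,L_h]$ and sets the value at fail
states to zero. Let $(\pi^+,\nu^+)$ and $(\pi^-,\nu^-)$ be stagewise saddle points
of $Q^+$ and $Q^-$. Announce the cautious pair $(\pi^-,\nu^+)$, and execute the
optimistic pair $(\pi^+,\nu^-)$.

Values are needed only at observed states. Each evaluation takes $O(K^2)$ inner
products and one linear program. The running time is thus polynomial in
$d,H,K,|\cA|,|\cB|$ and $\log(1/\delta)$.

\section{Theory}

\subsection{Main-Text Assumptions}

\begin{assumption}[Robust Bellman closure]\label{as:closure}
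For every $h$ and $V\in\cW_{h+1}$, some $f\in\cF_h$ satisfies
$\|f-\cT_hV\|_\infty\le\epsilon$.
\end{assumption}

\begin{assumption}[Dual learnability]\label{as:dual}
The labels satisfy \eqref{eq:weak} and $|y|\le B$, where $B\ge L$. For every $h$,
every $V\in\cW_{h+1}$ and every finitely supported distribution $\zeta$ on $\cX_h$,
\[
\max_{g\in\cG_h}\E_\zeta\,\cT_h^gV\ge\E_\zeta\,\cT_hV-\epsilon .
\]
\end{assumption}

\begin{assumption}[Inexact stage-game solution]\label{as:stage}
For every $h$ and $f\in\cF_h$, we have $\val^{\pi^f}f\ge\val f-\eeq$ and
$\val_{\nu^f}f\le\val f+\eeq$.
\end{assumption}

In the minimax version, these are the closure, dual and solver assumptions of
\cite{zw}. We allow approximate closure, and we state the solver condition for each
player separately. The response version is the robust counterpart of the
completeness condition of \cite{exploiter}. Finiteness of the classes is only a
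convenience. Infinite classes can be replaced by finite subsets that approximate
the values and the labels uniformly within $1/K$. This adds $1/K$ to $\epsilon$ and
does not increase $D$.

For linear games, the next assumption replaces all three.

\begin{assumption}[Linear nominal model]\label{as:linear}
We have $r_h(x)=\varphi(x)^\top\vartheta_h$ and
$P_h^0(\cdot\mid x)=\varphi(x)^\top\mathbf m_h(\cdot)$, with unknown $\vartheta_h$
and an unknown vector $\mathbf m_h$ of signed measures. Moreover
$\|\varphi\|_2\le1$, $\|\vartheta_h\|_2\le\sqrt d$ and
$\|\int v\,d\mathbf m_h\|_2\le\sqrt d\,\|v\|_\infty$. The label
$y:[0,1]^2\times[0,L]\to[-B,B]$ satisfies, for some $B\ge L$ and $\ell\ge1$,
\begin{gather*}
|y(\theta,v)-y(\theta',v')|\le B\|\theta-\theta'\|_\infty+\ell|v-v'|,\\
0\le\inf_{P\in\cU_h(x)}PV-\max_\theta\E_{s'\sim P^0_h(\cdot\mid x)}\,y(\theta,V(s'))
\le\epsilon\qquad(V\in\cV_{h+1},\ x\in\cX_h).
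\end{gather*}
\end{assumption}

In the TV fail-state model, the label conditions always hold with $t=L\theta_1$,
$B=H_\sigma$, $\ell=1$ and $\epsilon=0$. They also hold for KL and $\chi^2$ balls
when $(\alpha,t)$ is restricted to a compact box with $\alpha>0$, as in \cite{zw}.
In that case $B$ and $\ell$ depend on the box, and $\epsilon$ is the error caused
by the restriction.

\subsection{Main Results}

\begin{theorem}[General exploitability guarantee]\label{thm:main}
Suppose that Assumptions~\ref{as:closure}--\ref{as:stage} hold in the response
version. With probability at least $1-\delta$, Algorithm~1 satisfies
\[
\max\{\Gap(K),\Exec(K)\}\le
15\,\kappa\sqrt{\frac{D\beta K\log(eK)}{p}}+HK(4\epsilon+2\eeq).
\]
\end{theorem}

For constant $p$ and $\epsilon=\eeq=0$, this is
$O(\kappa B\sqrt{DK\iota\log K})$. In the TV fail-state model it is
$O(H_\sigma^2\sqrt{DK\iota\log K})$, with no coverage assumption. Theorem~1 of
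\cite{zw} contains an additional term $pHK$, which forces $p\to0$. Here the
response branches themselves have nearly the minimax value, so they can be used in
every episode.

The signed regret needs only the minimax version of the assumptions.

\begin{theorem}[Signed regret under minimax closure]\label{thm:onesided}
Suppose that Assumptions~\ref{as:closure}--\ref{as:stage} hold in the minimax
version. Let $\pi^k$ be as in step~1 of Algorithm~1, and let $\nu^k$ be any Markov
policy determined by the history. Each of the following holds with probability at
least $1-\delta$.
\begin{enumerate}
\item[(a)] If $(\pi^k,\nu^k)$ is executed in every episode, then
\[
\Reg(K)\le3\kappa\sqrt{D\beta K\log(eK)}+HK(\epsilon+\eeq).
\]
\item[(b)] Let the data be collected by any adaptive rule, and let $\eta_h^j$ be the
law of the stage-$h$ triple of episode $j$ given the past. Let $\mu_h^k$ be the
occupancy of $(\pi^k,\nu^k)$ under the kernels attaining its robust value. If
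$\mu_h^k\le C^{\rm mix}(k-1)^{-1}\sum_{j<k}\eta_h^j$ for all $h$ and $k\ge2$, then
\[
\Reg(K)\le L+5H\sqrt{C^{\rm mix}\beta K}+HK(\epsilon+\eeq).
\]
\end{enumerate}
\end{theorem}

The condition in (b) is the occupancy-transfer assumption of \cite{zw}, applied to
the announced pair. Thus, with the score \eqref{eq:score}, their optimism and budget
hypotheses can be dropped, and so can the dimension factor. The transfer constant
enters as $\sqrt{C^{\rm mix}}$, whereas the operator term in their appendix is
linear in $C^{\rm mix}$.

\begin{theorem}[Linear games without closure or excitation]\label{thm:linear}
Under Assumption~\ref{as:linear}, with probability at least $1-\delta$,
Algorithm~2 satisfies
\[
\max\{\Gap(K),\Exec(K)\}\le20\,\kappa\gamma\sqrt{d\lambda K}+4\kappa K\epsilon
=\widetilde O\bigl(\kappa\ell Bd\sqrt K\bigr)+4\kappa K\epsilon .
\]
In the TV fail-state model, the bound is $\widetilde O(dH_\sigma^2\sqrt K)$. Here
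$\widetilde O$ hides factors polylogarithmic in $d,H,K,|\cA|,|\cB|$ and $1/\delta$.
\end{theorem}

Unlike Theorem~3 of \cite{zw}, this bound involves no covariance eigenvalue and no
burn-in. For fixed $\sigma$ it depends only logarithmically on $H$.

\begin{theorem}[Lower bounds]\label{thm:lower}
In both parts, the learner knows $\cF$ and $\cG$ and may collect data by any
policy.
\begin{enumerate}
\item[(a)] Let $C\ge2$, and let $n\ge2$, $N\ge\max\{n,256\}$ and $K\ge Cn\log N$ be
integers. There is a family of games with $H=4$, $|\cB|=1$ and TV balls of radius
$1/4$ with the following properties. Common classes satisfy
Assumptions~\ref{as:closure}--\ref{as:stage} in the response version, with
$\epsilon=\eeq=0$, $B=4$, $N_F\le n$ and $N_G\le N$. Also $\kappa\le4\sqrt C$ and
$D=O(n\log K)$. For every learner, some game in the family has
\[
\E\,\Gap(K)=\E\,\Reg(K)\ge\tfrac1{1400}\sqrt{CnK\log N}.
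\]
\item[(b)] Let $K\le2^{H-2}$. There is a family of non-robust games satisfying
Assumptions~\ref{as:closure}--\ref{as:stage} in the minimax version, with
$\epsilon=\eeq=0$, $N_F=2$, $N_G=1$, $\kappa=H$ and $D=O(\log K)$. For every
learner, some game in the family has $\E\,\Gap(K)\ge K/4$.
\end{enumerate}
\end{theorem}

On the family in (a), Theorem~\ref{thm:main} gives
$O(\sqrt{CnK\log(N/\delta)}\,\log K)$. The two bounds agree up to logarithms of $K$
and $1/\delta$. Taking $n=C=2$ and $N=\lfloor e^{K/4}\rfloor$ gives linear regret,
although the value class is exactly closed and has two elements per stage. So the
dual assumption cannot be dropped from the general theorem. Part (b) shows that
minimax closure is not enough to control exploitability.

Our last result concerns $m$ players with their own rewards and ambiguity sets.
Player $i$ chooses from a finite set $\Pi_i$ of Markov policies. At a profile
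$\pi\in\Pi=\prod_i\Pi_i$, its payoff is its robust value $V_{i,1}^\pi$. Randomized
profiles are evaluated by averaging these payoffs. Equilibria refer to this finite
game.

\begin{corollary}[Player-specific ambiguity]\label{cor:general}
Suppose that each player has classes satisfying Assumptions~\ref{as:closure}
and~\ref{as:dual} with $\cW_h=\{f(\cdot,\pi):f\in\cF_h,\ \pi\in\Pi\}$. Let
$N_F,N_G,B,D,\kappa,\epsilon$ be common bounds, and add $\log(m|\Pi|)$ to $\iota$.
For Nash, correlated or coarse correlated equilibrium, there is an algorithm that
draws its executed profile from a distribution $\xi^k$ on $\Pi$ and has the
following guarantee. With probability at least $1-\delta$, for every player, the
largest gains from deviating from $\xi^1,\dots,\xi^K$ sum to at most
$3\kappa\sqrt{D\beta K\log(eK)}+HK\epsilon$.
\end{corollary}

\subsection{Proof Sketch}

Put $T=\cT_hV$ and $w=f-f'$. On the past data,
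\[
\sum_j(f-T)^2(x_j)-\sum_j(f'-T)^2(x_j)=\sum_j(f^2-f'^2)(x_j)-2\sum_jw(x_j)T(x_j).
\]
Only the last sum is unknown. When $\epsilon=0$, the difference
$\widehat\Psi(w_+;V)-\widehat\Psi(w_-;V)$ estimates it within a small multiple of
$\sum_jw(x_j)^2$ plus $O(B^2\iota)$. The first error is absorbed by the squared
residuals. This gives the logarithmic budget, whether or not a fitted dual is close
to an optimal one. Optimism, telescoping and counting then give
Theorems~\ref{thm:main} and~\ref{thm:onesided}.

In the linear case, level $m$ of the tree \eqref{eq:tree} has $4^md$ parameters but
changes the value by at most $B2^{-m}$. Each level therefore adds only
$\widetilde O(\ell B\sqrt d)$ to the confidence radius. The projected bonus has
$\widetilde O(d)$ parameters instead of $d^2$. It is inaccurate only on states that
every policy is unlikely to reach.

\section{Conclusion}

Sign-split dual fitting closes the general function-approximation problem left open
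in \cite{zw}, and gives equilibrium guarantees that are tight at constant horizon.
Linear nominal models can be handled efficiently without robust closure.

Some limitations remain. Algorithm~1 is not computationally efficient in general.
It needs a bound on $\epsilon$, and it measures closure error in the sup norm. We do
not claim optimal dependence on the horizon: for $\sigma\le1/H$,
Theorem~\ref{thm:linear} is a factor $\sqrt H$ above the leading non-robust term of
\cite{li}. Finally, our zero-sum results bound the exploitability of the announced
pairs, and only the value error of the executed pairs.

\appendix

\section{Appendix Overview}

Appendix~\ref{app:det} contains the deterministic lemmas. Appendix~\ref{app:stat}
proves the residual budget, and deduces Theorems~\ref{thm:main}
and~\ref{thm:onesided} and Corollary~\ref{cor:general}. Appendix~\ref{app:lin}
proves Theorem~\ref{thm:linear}, and Appendix~\ref{app:lower} proves
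Theorem~\ref{thm:lower}.

Throughout, $\eta_h^k$ is the conditional law of the stage-$h$ triple of episode
$k$, given the earlier episodes. Where stated, we also condition on a random choice
made before episode $k$ starts. The concentration arguments are the same in either
case.

\section{Deterministic Reduction}\label{app:det}

\subsection{Fail-State Support Control}

\begin{lemma}[TV balls]\label{lem:tv}
Let $\cU_h(x)=\{P:\sup_E|P(E)-P_h^0(E\mid x)|\le\sigma\}$, with $0<\sigma<1$.
\begin{enumerate}
\item[(i)] Suppose that $V\in\cV_{h+1}$ attains its minimum $v_\circ$ at $s_\circ$,
and write $P^0=P_h^0(\cdot\mid x)$. Then
\[
\inf_{P\in\cU_h(x)}PV=\max_{t\in[0,L]}\bigl\{P^0\min(V,t)-\sigma(t-v_\circ)_+\bigr\}.
\]
The infimum is attained by $(1-\chi)P^0+\sigma\delta_{s_\circ}$, for a function
$0\le\chi\le1$ with $P^0\chi=\sigma$.
\item[(ii)] In the TV fail-state model, one may take
$L_h=\min\{H-h+1,1/\sigma\}$ and choose the minimizing kernels so that
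$\kappa\le2H_\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The oscillation of $\min(V,t)$ is at most $(t-v_\circ)_+$. Hence every $P$ in
the ball satisfies $PV\ge P\min(V,t)\ge P^0\min(V,t)-\sigma(t-v_\circ)_+$.

Conversely, let $t$ be the least number in $[v_\circ,L]$ with $P^0(V>t)\le\sigma$.
Then $P^0(V\ge t)\ge\sigma$. Let $\chi$ equal $1$ on $\{V>t\}$ and $0$ on
$\{V<t\}$, and choose its constant value on $\{V=t\}$ so that $P^0\chi=\sigma$. The
stated kernel lies in the ball, and its mean of $V$ is
\[
P^0[(1-\chi)\min(V,t)]+\sigma v_\circ=P^0\min(V,t)-\sigma(t-v_\circ).
\]

(ii) Take $s_\circ$ to be a fail state. Then $\cT_hV\le1+(1-\sigma)L_{h+1}\le L_h$.
The kernel in (i) is at most $P^0$ off the fail states. It fails with probability
at least $\sigma$ at each step, and never leaves the fail states. So, off the fail
states, $\mu_h\le\eta_h^{\pi,\nu}$ and $\mu_h$ has mass at most $(1-\sigma)^{h-1}$.
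By Cauchy--Schwarz, $\kappa_h\le(1-\sigma)^{(h-1)/2}$. Summing gives
$\kappa\le\min\{H,2/\sigma\}$.
\end{proof}

\subsection{Bellman Telescoping}

Part (i) of the next lemma is the telescoping inequality of \cite{zw}. Part (ii) is
its reverse, and uses a different worst-case kernel.

\begin{lemma}[Two-sided telescoping]\label{lem:tele}
Let $f_h\in\cQ_h$, $V_h\in\cV_h$ and $\psi_h=f_h-\cT_hV_{h+1}$. Fix a pair
$(\pi,\nu)$ and $c\ge0$.
\begin{enumerate}
\item[(i)] If $V_h\le f_h(\cdot,\pi,\nu)+c$ for all $h$, then
\[
V_1-V_1^{\pi,\nu}\le\sum_h\E_{\mu_h}\psi_h+Hc
\le\sum_h\kappa_h\|(\psi_h)_+\|_{\eta_h^{\pi,\nu}}+Hc,
\]
where $\mu_h$ is the occupancy of $(\pi,\nu)$ under the kernels attaining its
robust value.
\item[(ii)] If $V_h\ge f_h(\cdot,\pi,\nu)-c$ for all $h$, then
\[
V_1^{\pi,\nu}-V_1\le\sum_h\kappa_h\|(\psi_h)_-\|_{\eta_h^{\pi,\nu}}+Hc .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
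The kernel $P_h^{V'}$ is feasible for $V$ and optimal for $V'$. Hence
$\cT_hV-\cT_hV'\le P_h^{V'}(V-V')$. Write $W_h=V_h^{\pi,\nu}$. In case (i),
\[
V_h-W_h\le\bigl[\psi_h+P_h^{W_{h+1}}(V_{h+1}-W_{h+1})\bigr](\cdot,\pi,\nu)+c .
\]
In case (ii),
\[
W_h-V_h\le\bigl[-\psi_h+P_h^{V_{h+1}}(W_{h+1}-V_{h+1})\bigr](\cdot,\pi,\nu)+c .
\]
Iterate, using $V_{H+1}=W_{H+1}=0$. Each $\psi_h$ vanishes at fail states, so
\eqref{eq:kappa} applies to its positive and negative parts.
\end{proof}

\section{Residual Complexity and Statistical Verification}\label{app:stat}

\subsection{A Counting Lemma}

The following is a version of the pigeonhole argument of Russo and Van~Roy
\cite{russo}.

\begin{lemma}[Counting]\label{lem:count}
Let $\psi^k\in\mathcal R_h$, and let $\eta^k$ be stage-$h$ nominal occupancies of
policy pairs. Suppose that $\sum_{j<k}\|\psi^k\|_{\eta^j}^2\le\Gamma$ for all
$k\le K$. Then
\[
\sum_{k=1}^K\|\psi^k\|_{\eta^k}^2\le1+DL^2+D\Gamma\log(eK).
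\]
\end{lemma}

\begin{proof}
Put $a_k=\|\psi^k\|_{\eta^k}^2$. Start with empty lists $I_1,I_2,\dots$, and process
the indices with $a_k>1/K$ in increasing order. Append $k$ to the first list $I$
for which $a_k>1/K+\sum_{j\in I}\|\psi^k\|_{\eta^j}^2$. An empty list always
qualifies. Every list is an independent sequence, so it has at most $D$ members.

If $k$ enters $I_1$, we use $a_k\le L^2$. If $k$ enters $I_i$ with $i\ge2$, then it
was rejected by $i-1$ disjoint lists of earlier indices. This gives
$(i-1)(a_k-1/K)\le\Gamma$. Therefore
$\sum_ka_k\le1+DL^2+D\Gamma\sum_{i=2}^K(i-1)^{-1}$.
\end{proof}

Since $1+DL^2\le D\beta$, Cauchy--Schwarz gives the form that we use:
\begin{equation}\label{eq:count}
\sum_{k=1}^K\|\psi^k\|_{\eta^k}\le\sqrt{D(\Gamma+\beta)K\log(eK)} .
\end{equation}

\subsection{The Logarithmic Residual Budget}

\begin{lemma}[Standard martingale bounds]\label{lem:mart}
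Let $z>0$.
\begin{enumerate}
\item[(i)] Let $w_j$ be bounded and predictable. Let $\xi_j$ be martingale
differences, each conditionally supported in an interval of length $2B$. With
probability at least $1-2e^{-z}$, for all $n$,
\[
\Bigl|\sum_{j\le n}w_j\xi_j\Bigr|\le\frac1{32}\sum_{j\le n}w_j^2+16B^2z .
\]
\item[(ii)] Let $Z_j\in[0,c]$ be adapted, with conditional means $\bar Z_j$. With
probability at least $1-e^{-z}$, we have
$\sum_{j\le n}\bar Z_j\le2\sum_{j\le n}Z_j+2cz$ for all $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Hoeffding's lemma, $\exp(t\sum w_j\xi_j-t^2B^2\sum w_j^2/2)$ is a
supermartingale. Ville's inequality with $t=\pm1/(16B^2)$ gives (i). Since
$e^{-v}\le1-v/2$ on $[0,1]$, the process $\exp(\sum\bar Z_j/(2c)-\sum Z_j/c)$ is
also a supermartingale. Ville's inequality gives (ii).
\end{proof}

\begin{proposition}[Validation with one update per episode]\label{prop:budget}
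Suppose that Assumptions~\ref{as:closure} and~\ref{as:dual} hold, and that the data
are collected by any adaptive rule. With probability at least $1-3\delta/4$, the
following hold for all $h$, $k\le K$, $f\in\cF_h$ and $V\in\cW_{h+1}$.
\begin{enumerate}
\item[(i)] If $\|f-\cT_hV\|_\infty\le\epsilon$, then $\BV_{h,k}(f;V)\le\beta$.
\item[(ii)] If $\BV_{h,k}(f;V)\le\beta$, then
$\sum_{j<k}\|f-\cT_hV\|_{\eta_h^j}^2\le6\beta$.
\end{enumerate}
\end{proposition}

\begin{proof}
For fixed $h,g,V$, put $\xi_j=r_j+y(g(x_j),V,s_j')-(\cT_h^gV)(x_j)$. Given
everything observed before $s_j'$ is drawn, $\xi_j$ is centered and lies in an
interval of length $2B$. Apply Lemma~\ref{lem:mart}(i) with $z=\iota$ and
$w_j=(f-f')_+(x_j)$, for all $h,f,f',g,V$. This also covers the weights
$(f-f')_-=(f'-f)_+$. Apply Lemma~\ref{lem:mart}(ii) with $z=\iota$ and
$Z_j=(f-\cT_hV)^2(x_j)\le B^2$, for all $h,f,V$. The total failure probability is at
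most $(6HN_F^4N_G+3HN_F^3)e^{-\iota}\le3\delta/4$. We work on the complementary
event.

Fix $h,k,V$. Write $T=\cT_hV$, $\langle u,v\rangle=\sum_{j<k}u(x_j)v(x_j)$ and
$\|u\|^2=\langle u,u\rangle$. For any $v\ge0$,
\[
\langle v,T\rangle-\epsilon\langle v,1\rangle
\le\max_{g\in\cG_h}\langle v,\cT_h^gV\rangle\le\langle v,T\rangle .
\]
The upper bound is \eqref{eq:weak}. The lower bound is Assumption~\ref{as:dual} with
$\zeta$ proportional to $\sum_jv(x_j)\delta_{x_j}$, and is trivial if these weights
vanish. Consequently, for $w=f-f'$ and $v\in\{w_+,w_-\}$,
\[
|\widehat\Psi(v;V)-\langle v,T\rangle|
\le\tfrac1{32}\|v\|^2+16B^2\iota+\epsilon\langle v,1\rangle .
\]
Add these two bounds, and use $\|w_+\|^2+\|w_-\|^2=\|w\|^2$ and
$\epsilon|w|\le w^2/32+8\epsilon^2$. We obtain
\begin{equation}\label{eq:signed}
|\widehat\Psi(w_+;V)-\widehat\Psi(w_-;V)-\langle w,T\rangle|
\le\tfrac1{16}\|w\|^2+32B^2\iota+8K\epsilon^2 .
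\end{equation}

Let $\Sigma(f,f')$ be the expression in braces in \eqref{eq:score}. Put
$a=\|f-T\|^2$, $a'=\|f'-T\|^2$ and $\beta_0=64B^2\iota+16K\epsilon^2$. We have
$a-a'=\|f\|^2-\|f'\|^2-2\langle w,T\rangle$ and $\|w\|^2\le2a+2a'$. Hence
\eqref{eq:signed} gives
\[
\tfrac34a-\tfrac54a'-\beta_0\le\Sigma(f,f')\le\tfrac54a-\tfrac34a'+\beta_0 .
\]

In case (i), $a\le K\epsilon^2$. So
$\Sigma(f,f')\le\frac54K\epsilon^2+\beta_0\le\beta$ for every $f'$.

In case (ii), Assumption~\ref{as:closure} provides $f'$ with $a'\le K\epsilon^2$.
Then $\frac34a\le\beta+\frac54K\epsilon^2+\beta_0\le2\beta$. Finally,
\[
\sum_{j<k}\|f-T\|^2_{\eta_h^j}\le2a+2B^2\iota\le\tfrac{16}3\beta+\tfrac1{32}\beta
\le6\beta .\qedhere
\]
\end{proof}

\subsection{Optimism and the General Theorems}

\begin{lemma}[Optimism]\label{lem:opt}
Let $\mathsf c$ be a $1$-Lipschitz continuation rule with
$\mathsf c\cF_h\subseteq\cW_h$ for all $h$. Define
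$V_h^{\mathsf c}=\mathsf c\,\cT_hV^{\mathsf c}_{h+1}$, with $V^{\mathsf c}_{H+1}=0$.
On the event of Proposition~\ref{prop:budget}, every $\mathfrak F_k(\mathsf c)$
contains an $f$ with $|\mathsf cf_1-V_1^{\mathsf c}|\le H\epsilon$.
\end{lemma}

\begin{proof}
For $h=H,\dots,1$, choose $f_h\in\cF_h$ within $\epsilon$ of
$\cT_h\mathsf cf_{h+1}$. Proposition~\ref{prop:budget}(i) gives
$f\in\mathfrak F_k(\mathsf c)$. The Lipschitz property gives
$\|\mathsf cf_h-V_h^{\mathsf c}\|_\infty\le
\epsilon+\|\mathsf cf_{h+1}-V_{h+1}^{\mathsf c}\|_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Proposition~\ref{prop:budget}. For the functions selected in
episode $k$, put
\[
\bar\psi_h^k=\bar f_h-\cT_h\val\bar f_{h+1},\qquad
\underline\psi_h^k=\underline u_h-\cT_h\val^{\pi^k}\underline u_{h+1},\qquad
\omega_h^k=\eta_h^{\pi^k,\hat\nu^k}.
\]
Both residuals belong to $\mathcal R_h$. Assumption~\ref{as:stage} gives
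$\val\bar f_h\le\bar f_h(\cdot,\pi^k,\hat\nu^k)+\eeq$. The choice of $\hat\nu^k$
gives $\val^{\pi^k}\underline u_h=\underline u_h(\cdot,\pi^k,\hat\nu^k)$. By
Lemma~\ref{lem:opt}, $V_1^\star\le\val\bar f_1+H\epsilon$ and
$\val^{\pi^k}\underline u_1\le V_1^{\pi^k,\dagger}+H\epsilon$. The two parts of
Lemma~\ref{lem:tele} now give
\begin{align}
V_1^\star-V_1^{\pi^k,\hat\nu^k}
&\le\sum_h\kappa_h\|\bar\psi_h^k\|_{\omega_h^k}+H(\epsilon+\eeq),\label{eq:first}\\
V_1^{\pi^k,\hat\nu^k}-V_1^{\pi^k,\dagger}
&\le\sum_h\kappa_h\|\underline\psi_h^k\|_{\omega_h^k}+H\epsilon .\notag
\end{align}
Let $E_k$ be the sum of the two right-hand sides. Then
$V_1^\star-V_1^{\pi^k,\dagger}\le E_k$. Since $V_1^{\pi^k,\dagger}\le V_1^\star$, we
also have $|V_1^\star-V_1^{\pi^k,\hat\nu^k}|\le E_k$.

The mixing rule ensures $\eta_h^j\ge(p/2)\,\omega_h^j$. By
Proposition~\ref{prop:budget}(ii), each of the two residual sequences satisfies the
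hypothesis of Lemma~\ref{lem:count} on $(\omega_h^k)_k$, with $\Gamma=12\beta/p$. By
\eqref{eq:count},
\[
\sum_kE_k\le2\kappa\sqrt{13D\beta K\log(eK)/p}+HK(2\epsilon+\eeq).
\]

For the branch $(\hat\pi^k,\nu^k)$, apply Lemma~\ref{lem:tele}(ii) to $\underline f$
with the rule $\val$, and Lemma~\ref{lem:tele}(i) to $\bar u$ with the rule
$\val_{\nu^k}$. The same argument gives numbers $E_k'$ that bound both
$V_1^{\dagger,\nu^k}-V_1^\star$ and $|V_1^\star-V_1^{\hat\pi^k,\nu^k}|$, and whose
sum obeys the same bound.

Thus the exploitability in episode $k$ is at most $E_k+E_k'$. So is the value error
of each of the three branches. Since $4\sqrt{13}<15$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onesided}]
The derivation of \eqref{eq:first} uses only the minimax version of the
assumptions, and is valid for any opponent policy. In (a), apply it with $\nu^k$.
Then use \eqref{eq:count} with $\Gamma=6\beta$, and $\sqrt7<3$.

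In (b), use the first inequality of Lemma~\ref{lem:tele}(i) instead. For $k\ge2$,
the transfer condition and Proposition~\ref{prop:budget}(ii) give
\[
\E_{\mu_h^k}\bar\psi_h^k\le\|\bar\psi_h^k\|_{\mu_h^k}
\le\sqrt{6C^{\rm mix}\beta/(k-1)} .
\]
Sum over $h$ and $k$, using $\sum_{k=2}^K(k-1)^{-1/2}\le2\sqrt K$ and $2\sqrt6<5$.
The first episode costs at most $L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
We solve a game of optimistic payoffs, as in \cite{mamex,ghosh2}. Let
$\bar V_i^k(\pi)$ be the initial value of an upper element of player $i$'s
confidence set for the rule $f\mapsto f(\cdot,\pi)$. Let $\xi^k$ be an equilibrium
of the required kind for the payoffs $\bar V_i^k$, and execute $\pi^k\sim\xi^k$.

Now $|\cW_h|\le N_F|\Pi|$. With the enlarged $\iota$,
Proposition~\ref{prop:budget} holds for all players together with probability at
least $1-3\delta/4$. Here we condition also on $\pi^k$ in the definition of
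$\eta_h^k$. Lemma~\ref{lem:opt} gives $V_{i,1}^\pi\le\bar V_i^k(\pi)+H\epsilon$ for
every $\pi$. No permitted deviation increases the mean of $\bar V_i^k$ under
$\xi^k$. So player $i$ can gain at most
\[
\E_{\pi\sim\xi^k}\bigl[\bar V_i^k(\pi)-V_{i,1}^\pi\bigr]+H\epsilon .
\]
Lemma~\ref{lem:tele}(i) and \eqref{eq:count} give
$\sum_k[\bar V_i^k(\pi^k)-V_{i,1}^{\pi^k}]\le\kappa\sqrt{7D\beta K\log(eK)}$. The
summands lie in $[-L,L]$. By Azuma--Hoeffding, replacing them by their conditional
means costs at most $L\sqrt{2K\iota}\le\sqrt{\beta K/32}$ for every player, except
with probability $me^{-\iota}\le\delta/4$. Finally, $\sqrt7+1/\sqrt{32}<3$.
\end{proof}

\section{The Linear Specialization}\label{app:lin}

If $\gamma>BK$, Theorem~\ref{thm:linear} is trivial, since each episode costs at
most $L\le B$. We therefore assume $\gamma\le BK$. Write
$\|v\|_A=(v^\top Av)^{1/2}$, and let $\Lambda_{h,k}$ be the matrix $\Lambda$ at stage
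$h$ of episode $k$. For a bounded function $v$ on $\cS_{h+1}$, define the seminorm
\[
Z_{h,k}(v)=\Bigl\|\sum_{j<k}\varphi(x_j)\bigl[v(s_j')-(P_h^0v)(x_j)\bigr]
\Bigr\|_{\Lambda_{h,k}^{-1}} .
\]
The design matrix $\Phi$ satisfies $\Phi\Lambda_{h,k}^{-1}\Phi^\top\preceq I$. Hence
$Z_{h,k}(v)\le2\sqrt K\|v\|_\infty$ always. We use three published facts.
\begin{enumerate}
\item[(F1)] \cite[Theorem~1]{abbasi} For fixed $h$ and $v$, with probability at
least $1-\delta'$,
$Z_{h,k}(v)\le\|v\|_\infty\sqrt{d\log(1+K)+2\log(1/\delta')}$ for all $k\le K$.
\item[(F2)] \cite[Lemma~11]{abbasi} At each stage,
$\sum_{k\le K}\|\varphi(x_k)\|^2_{\Lambda_{h,k}^{-1}}\le2d\log(1+K)$.
\item[(F3)] \cite{achlioptas} For fixed $v\in\R^d$, we have
$\frac12\|v\|_2^2\le\|Rv\|_2^2\le\frac32\|v\|_2^2$ with probability at least
$1-2e^{-M/24}$.
\end{enumerate}

\subsection{The Clipped Tree}

For $V\in\cV_{h+1}$, put $w_\theta^V=\vartheta_h+\int y(\theta,V)\,d\mathbf m_h$.
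Then $\varphi^\top w_\theta^V=r_h+P_h^0y(\theta,V)$ and
$\|w_\theta^V\|_2\le2B\sqrt d$.

\begin{lemma}\label{lem:tree}
The following hold pointwise on $\cX_h$.
\begin{enumerate}
\item[(i)] $|A_m(\mathbf w)-A_m(\mathbf w')|\le
\max_{\theta\in\Theta_m}|\varphi^\top(w_\theta-w'_\theta)|$.
\item[(ii)] $0\le A_m(\mathbf w)-A_{m-1}(\mathbf w)\le B2^{-m}$ for $1\le m\le J$.
\item[(iii)] $\cT_hV-\epsilon-B/K\le A_J(\mathbf w^V)\le\cT_hV$.
\end{enumerate}
\end{lemma}

\begin{proof}
The median and the maximum are $1$-Lipschitz in the sup norm of their arguments, so
(i) follows by induction on $m$. A node at level $m$ exceeds its parent by at most
$B2^{-m}$, which gives (ii).

For (iii), the map $\theta\mapsto\varphi^\top w_\theta^V$ is $B$-Lipschitz, and
$\|\theta-\theta^-\|_\infty=2^{-m}$ at level $m$. By induction,
$q_\theta=\varphi^\top w_\theta^V$ at every node. Every point of $[0,1]^2$ is within
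$2^{-J}\le1/K$ of $\Theta_J$. Now apply Assumption~\ref{as:linear}.
\end{proof}

\subsection{Uniform Ridge Control}

\begin{lemma}\label{lem:chain}
With probability at least $1-\delta/3$, for all $h$, $k$, $\theta\in\Theta_J$ and
both signs, the continuation $V=V_{h+1}^\pm$ of episode $k$ satisfies
$\|\hat w_\theta^\pm-w_\theta^V\|_{\Lambda_{h,k}}\le\gamma$.
\end{lemma}

\begin{proof}
The ridge formula and $\Lambda_{h,k}\succeq I$ give
\begin{equation}\label{eq:ridge}
\|\hat w_\theta^\pm-w_\theta^V\|_{\Lambda_{h,k}}\le Z_{h,k}(y(\theta,V))+2B\sqrt d .
\end{equation}
For $h=H$ the first term is zero. For $h<H$ we bound it by chaining \cite{dudley}
along the levels of the tree.

\emph{Step 1: approximations.} The continuation has the form
$V=\val\operatorname{clip}_{h+1}(A_J(\mathbf w)\pm\|S\varphi\|_2)$. Here
$\|w_{\theta'}\|_2\le2BK$ for all $\theta'$, and
$\|S\|_F\le2\gamma\|R\|_F\le2BK\sqrt d$. Round every entry of $\mathbf w$ and $S$
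toward zero to a multiple of $B/(KMd)$, obtaining $\bar{\mathbf w}$ and $\bar S$.
Each rounded entry takes at most $5K^2Md^2\le e^\lambda$ values. Put
\[
V^{(m)}=\val\operatorname{clip}_{h+1}\bigl(A_m(\bar{\mathbf w})\pm\|\bar S\varphi\|_2\bigr)
\qquad(0\le m\le J).
\]
Rounding changes each $\varphi^\top w_{\theta'}$, and also $\|S\varphi\|_2$, by at
most $B/K$. Lemma~\ref{lem:tree} therefore gives $\|V-V^{(J)}\|_\infty\le2B/K$ and
$\|V^{(m)}-V^{(m-1)}\|_\infty\le B2^{-m}$. Define
\[
v_0=y(\theta,V^{(0)}),\qquad v_m=y(\theta,V^{(m)})-y(\theta,V^{(m-1)})\quad(m\ge1).
\]
Then $\|v_m\|_\infty\le\ell B2^{-m}$ for all $m\ge0$. The remainder
$y(\theta,V)-\sum_{m=0}^Jv_m$ has sup norm at most $2\ell B/K$.

\emph{Step 2: a union bound at each level.} The function $v_m$ is determined by the
stage, the sign, the point $\theta$, and $(4^m+M)d$ rounded entries. Since
$|\Theta_J|\le4K^2$, it belongs to a deterministic family of at most
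$8HK^2e^{\lambda(4^m+M)d}$ functions. Apply (F1) to each member, with
$\delta'=e^{-\lambda(4^m+M)d-\lambda}$. There are $J+1\le K$ levels, so the total
failure probability is at most $8HK^3e^{-\lambda}\le\delta/3$. Otherwise,
\[
Z_{h,k}(v_m)\le\ell B2^{-m}\sqrt{\lambda d\,(3+2\cdot4^m+2M)}\le\ell B\sqrt{7Md\lambda}.
\]

\emph{Step 3: summation.} The remainder has seminorm at most $4\ell B$. So the
right-hand side of \eqref{eq:ridge} is at most
$(J+1)\ell B\sqrt{7Md\lambda}+4\ell B+2B\sqrt d$. This is at most $\gamma$, because
$J\ge1$, $M\ge24$ and $\lambda\ge1$.
\end{proof}

\subsection{The Projected Bonus}

Call $s\in\cS_h$ \emph{good} in episode $k$ if every $x=(s,a,b)$ satisfies
\[
\gamma\|\varphi(x)\|_{\Lambda_{h,k}^{-1}}\le\|S\varphi(x)\|_2
\le3\gamma\|\varphi(x)\|_{\Lambda_{h,k}^{-1}} .
\]
Otherwise call it \emph{bad}. The executed policies depend on $R$, so the next bound
must be uniform over policies.

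\begin{lemma}\label{lem:sketch}
With probability at least $1-\delta/3$, the following holds for all $h$, $k$ and all
pairs $(\pi,\nu)$. The nominal probability under $(\pi,\nu)$ that $s_h$ is bad in
episode $k$ is at most $K^{-2}$.
\end{lemma}

\begin{proof}
We first construct a fixed distribution that dominates all state laws, using a
barycentric spanner \cite{awerbuch}. For $h\ge2$, let $d'\le d$ be the dimension of
the span of $\varphi(\cX_{h-1})$. Choose $x^1,\dots,x^{d'}$ whose features have
absolute determinant, within this span, at least half of the supremum. By Cramer's
rule, every $\varphi(x)$ with $x\in\cX_{h-1}$ equals $\sum_ic_i\varphi(x^i)$ with
$|c_i|\le2$. Therefore
\[
P^0_{h-1}(\cdot\mid x)=\sum_ic_iP^0_{h-1}(\cdot\mid x^i)\le2d\,\rho_h,
\qquad\rho_h=\frac1{d'}\sum_iP^0_{h-1}(\cdot\mid x^i).
\]
Put $\rho_1=\delta_{s_1}$. Under every pair, the law of $s_h$ is at most
$2d\rho_h$.

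The matrix $R$ of episode $k$ is independent of $\Lambda_{h,k}$. Apply (F3) to
$\Lambda_{h,k}^{-1/2}\varphi(x)$. It shows that a fixed state is bad with
probability at most $2|\cA||\cB|e^{-M/24}$. By Fubini's theorem and Markov's
inequality,
\[
\Pr\bigl(2d\rho_h(\text{bad states})>K^{-2}\bigr)\le4d|\cA||\cB|K^2e^{-M/24}
\le\frac{\delta}{3HK}.
\]
A union bound over $h$ and $k$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

Work on the events of Lemmas~\ref{lem:chain} and~\ref{lem:sketch}, and fix an
episode $k$. Put $\psi_h^\pm=Q_h^\pm-\cT_hV^\pm_{h+1}$ and
$n_h(x)=\|\varphi(x)\|_{\Lambda_{h,k}^{-1}}$. Lemmas~\ref{lem:tree}
and~\ref{lem:chain} give
\[
|A_J(\hat{\mathbf w}^\pm)-\cT_hV_{h+1}^\pm|\le\gamma n_h+\epsilon+B/K .
\]
Since $\cT_hV_{h+1}^\pm\in\cQ_h$, clipping only moves a residual toward zero. Hence
at good states
\[
-(\epsilon+B/K)\le\pm\psi_h^\pm\le4\gamma n_h+\epsilon+B/K .
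\]
At bad states, $|\psi_h^\pm|\le B$. Put $\tau=\epsilon+2B/K$. By
Lemma~\ref{lem:sketch}, every stage-$h$ nominal occupancy $\eta$ satisfies
\begin{equation}\label{eq:parts}
\|(\pm\psi_h^\pm)_-\|_\eta\le\tau,\qquad
\|(\pm\psi_h^\pm)_+\|_\eta\le4\gamma\|n_h\|_\eta+\tau .
\end{equation}

For all policies $\pi$ and $\nu$, the saddle property gives
$V_h^+\ge Q_h^+(\cdot,\pi,\nu^+)$ and $V_h^-\le Q_h^-(\cdot,\pi^-,\nu)$.
Lemma~\ref{lem:tele} and the first bound in \eqref{eq:parts} then give
\[
V_1^--\kappa\tau\le V_1^{\pi^-,\dagger}\le V_1^\star\le V_1^{\dagger,\nu^+}
\le V_1^++\kappa\tau .
\]
For the executed pair, we have $V_h^+\le Q_h^+(\cdot,\pi^+,\nu^-)$ and
$V_h^-\ge Q_h^-(\cdot,\pi^+,\nu^-)$. Put $z_{h,k}=\|n_h\|_{\eta_h^{\pi^+,\nu^-}}$.
Lemma~\ref{lem:tele} and the second bound in \eqref{eq:parts} give
\[
\max\bigl\{V_1^+-V_1^{\pi^+,\nu^-},\ V_1^{\pi^+,\nu^-}-V_1^-\bigr\}
\le4\gamma\sum_h\kappa_hz_{h,k}+\kappa\tau .
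\]
By the last two displays, the $k$th terms of $\Gap(K)$ and $\Exec(K)$ are both at
most $8\gamma\sum_h\kappa_hz_{h,k}+4\kappa\tau$.

Given the past and the matrix $R$ of episode $k$, the variable
$\|\varphi(x_k)\|^2_{\Lambda_{h,k}^{-1}}\in[0,1]$ has mean $z_{h,k}^2$. By
Lemma~\ref{lem:mart}(ii) and (F2), with probability at least $1-\delta/3$,
\[
\sum_kz_{h,k}^2\le4d\log(1+K)+2\log(3H/\delta)\le6d\lambda\qquad\text{for all }h.
\]
By Cauchy--Schwarz, both criteria are at most
\[
8\sqrt6\,\kappa\gamma\sqrt{d\lambda K}+8\kappa B+4\kappa K\epsilon
\le20\kappa\gamma\sqrt{d\lambda K}+4\kappa K\epsilon ,
\]
where we used $8\sqrt6<19.6$ and $\gamma\ge20B$. The TV statement follows from
Lemma~\ref{lem:tv}. \qed

\section{Lower Bounds}\label{app:lower}

\begin{lemma}\label{lem:cells}
Suppose that each $\cX_h$ has a partition into at most $n$ cells. Suppose that for
every $\psi\in\mathcal R_h$, the function $\psi^2$ is constant on each cell and at
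most $1$. Then one may take $D=n\log_2(2nK)$.
\end{lemma}

\begin{proof}
If \eqref{eq:indep} holds, then some cell $E$ has
$\eta^i(E)>1/(nK)+\sum_{j<i}\eta^j(E)$. Otherwise, multiplying the reverse
inequalities by $\psi^2$ and summing over cells would contradict \eqref{eq:indep}.
Each time this happens for a given cell, the right-hand side is below $1$ and then
at least doubles. So it happens at most $\log_2(2nK)$ times per cell.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

The first layer makes a state rare under the nominal kernel but likely in the worst
case, a device also used in \cite{lu,he}. The third layer hides the advantage of
one action in the choice of dual function.

\paragraph{The games.}
Put $q=1/C$, $m=\lceil8qK/n\rceil$ and $\Delta=\sqrt{\log N/(108m)}$. The hypothesis
on $K$ gives $8\log N\le m\le9qK/n$. In particular, $\Delta<1/12$. Let $\cA=[n]$.
The game with index $(i,j)\in[n]\times[N]$ is as follows. Rewards not mentioned are
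zero, and actions matter only at the state $s_{\rm c}$.
\begin{itemize}
\item From $s_1$, move to $s_{\rm c}$ with probability $q$, and to $s_{\rm o}$
otherwise. These two states form $\cS_2$. Each later layer contains one fail state.
\item At $s_{\rm o}$, receive reward $1$ and fail. At $s_{\rm c}$, action $a$ leads
to the state $(a,z)$, with $z$ uniform on $\{\pm1\}^N$.
\item At $(a,z)$, put $\xi=z_j\mathbf 1\{a=i\}$. Move to a state with reward $1$, a
state with reward $1/2$, or the fail state, with respective probabilities
\[
\tfrac14+2\Delta\xi,\qquad\tfrac14-3\Delta\xi,\qquad\tfrac12+\Delta\xi .
\]
\item All states of layer $4$ lead to the fail state, which is the only state of
layer $5$.
\end{itemize}

Use the labels of Lemma~\ref{lem:tv}(i), with $L=B=4$. At $(a,z)$, the dual objective
is piecewise linear in $t$, with breakpoints $1/2$ and $1$. It is zero at $t=0$ and
decreasing after $t=1$. Its values at $t=1/2$ and $t=1$ are $1/8-\Delta\xi/2$ and
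$1/8+\Delta\xi/2$. Hence $t=(3+z_j)/4$ is optimal, and the robust value is
\[
v_i(a)=\tfrac18+\tfrac\Delta2\mathbf 1\{a=i\}.
\]
This value depends on neither $z$ nor $j$. Action $a$ at $s_{\rm c}$ has robust value
$\frac34v_i(a)$, with optimal dual $t=v_i(a)$. If $s_{\rm c}$ has value $v<1$ and
$s_{\rm o}$ has value $1$, then the backup at $s_1$ is $(q+\frac14)v+\frac34-q$,
with optimal dual $t=1$. It follows that
\begin{equation}\label{eq:loss}
V_1^\star-V_1^\pi=\bigl(q+\tfrac14\bigr)\tfrac{3\Delta}8\bigl(1-\pi_2(i\mid s_{\rm c})\bigr)
\ge\tfrac{3\Delta}{32}\bigl(1-\pi_2(i\mid s_{\rm c})\bigr).
\end{equation}
Since $|\cB|=1$, we have $\Gap(K)=\Reg(K)$.

\paragraph{The assumptions.}
Let $\cF_4=\{r_4\}$. Let $\cF_3$ and $\cF_2$ consist of the $n$ action-value
functions just computed, one for each $i$. Let $\pi^f$ be a pure greedy rule. Every
$V\in\cW_2$ then has $V(s_{\rm o})=1$ and
$V(s_{\rm c})\in\{3/32,\ 3/32+3\Delta/8\}$. Let $\cF_1$ consist of the two
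corresponding backups. Closure is exact in every game.

Let $\cG_3$ consist of the $N$ maps $(a,z)\mapsto(3+z_j)/4$. Let $\cG_2$ consist of
the $n$ maps $(s_{\rm c},a)\mapsto v_i(a)$. Extend these maps by zero to the
remaining states, and put $\cG_1=\{1\}$ and $\cG_4=\{0\}$. These classes contain a
pointwise optimal dual for every continuation in $\cW_{h+1}$, in every game.

Both states of $\cS_2$ have nominal probability at least $1/C$. From layer $2$
onward, the kernels of Lemma~\ref{lem:tv}(i) with $s_\circ$ the fail state are at
most $P^0$ off the fail states, and never leave them. So
$\mu_h\le C\eta_h^{\pi,\nu}$ off the fail states, and $\kappa\le4\sqrt C$. At each
stage, residuals are constant on at most $n+1$ cells: one for each $a$, and one for
the remaining state. Lemma~\ref{lem:cells} and $n\le K$ give $D=O(n\log K)$.

\paragraph{Indistinguishability.}
We use the second-moment method for mixtures \cite{ingster}. Let $\mathbb P_0$
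describe the game with $\xi\equiv0$. Let $\mathbb P_i$ describe the game $(i,j)$ with
$j$ uniform on $[N]$. Taking action $i$ at $s_{\rm c}$ produces a \emph{sample},
consisting of $z$ and the layer-$4$ state.

In game $(i,j)$, the likelihood ratio of one sample against $\mathbb P_0$ is
$1+\Delta z_jc$. Here $c$ equals $8$, $-12$ or $2$ for the three outcomes. Under
$\mathbb P_0$, $c$ is independent of $z$ and has second moment $54$. So the product
of the ratios for $j$ and $j'$ has mean $1+54\Delta^2\mathbf 1\{j=j'\}$. For $m$
samples, the $\chi^2$ divergence of $\mathbb P_i$ from $\mathbb P_0$ is therefore
\[
\frac{(1+54\Delta^2)^m-1}{N}\le\frac{e^{54m\Delta^2}}N=N^{-1/2}\le\frac1{16}.
\]
Their TV distance is at most $\frac12\sqrt{1/16}=1/8$.

\paragraph{Adaptive learners.}
Draw in advance a sequence of samples for each action, and reveal them as the
learner requests them. Let $T_i$ be the number of samples requested from action $i$
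in $K$ episodes. Put
\[
X_i=\mathbf 1\{T_i\le m\}\cdot\frac1K\sum_{k=1}^K\bigl(1-\pi_2^k(i\mid s_{\rm c})\bigr)
\in[0,1].
\]
One can compute $X_i$ by running the learner and returning zero if it requests sample
$m+1$ of action $i$. Thus $X_i$ depends only on the first $m$ samples of action $i$,
and on independent randomness that has the same law under $\mathbb P_0$ and
$\mathbb P_i$. Hence $\E_iX_i\ge\E_0X_i-1/8$.

Since $\sum_i\E_0T_i=qK$, Markov's inequality gives
\[
\frac1n\sum_i\E_0X_i\ge1-\frac1n-\frac{qK}{nm}\ge\frac38 .
\]
So some game $(i,j)$ has $\E X_i\ge1/4$. By \eqref{eq:loss} and $m\le9qK/n$, in that
game
\[
\E\,\Gap(K)\ge\frac{3\Delta K}{128}\ge\frac{3}{128\sqrt{972}}\sqrt{CnK\log N}
\ge\frac{\sqrt{CnK\log N}}{1400}.
\]
This proves part (a). \qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

We use a combination lock. Let $\cU_h(x)=\{P_h^0(\cdot\mid x)\}$, with the single
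label $y=V(s')$ and no fail states. Then $\kappa=H$. Let $\cA=\cB=\{0,1\}$, and index
the games by $a^\star\in\{0,1\}$ and $b^\star\in\{0,1\}^{H-1}$.

Before stage $H$, rewards are zero and the state records the past actions of
player~2. The state at stage $H$ is $s^\circ$ if $(b_1,\dots,b_{H-1})=b^\star$, and
$s^\bullet$ otherwise. The last reward is $1$ at $s^\bullet$, and
$\mathbf 1\{a=a^\star\}$ at $s^\circ$.

Let $\cF_H$ contain the two possible reward functions, and let $\cF_h=\{1\}$ for
$h<H$. Each of these functions has matrix-game value $1$ at every state, so minimax
closure is exact. Every squared residual is zero or the indicator of $s^\circ$.
Lemma~\ref{lem:cells} gives $D=O(\log K)$.

The exploitability of any pair $(\pi,\nu)$ is $1-\pi_H(a^\star\mid s^\circ)$. Draw
$(a^\star,b^\star)$ uniformly. Each episode tests one of the $2^{H-1}$ strings. So,
with probability at least $1/2$, the state $s^\circ$ is not visited in
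$K\le2^{H-2}$ episodes. On this event $a^\star$ is uniform given the history, and
each announced pair has conditional mean exploitability $1/2$. Hence
$\E\,\Gap(K)\ge K/4$ on average over the family, and therefore in some game. \qed

\end{document}
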